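\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sT}{\mathsf{T}}
\allowdisplaybreaks

\begin{document}

\title[Dispersion from an unordered sample]{Efficient estimation of the dispersion coefficient of a scalar diffusion from an unordered high-frequency sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scalar diffusion is sampled at $n+1$ equidistant points of a fixed time interval, and the order of the observations is lost. We show that the parameters of its dispersion coefficient can still be estimated, and determine how well. For smooth coefficients, a positive dispersion coefficient and a nonsingular information matrix, the experiment generated by the order statistics is locally asymptotically mixed normal with rate $n^{1/4}$. The information is an explicit integral over the range of the path and involves the constant $3\zeta(3/2)/(4\sqrt{\pi})$. Under an additional identifiability condition the efficiency bound is attained by a smooth and match estimator, which is built from a kernel density estimator and a kernel derivative estimator and requires no knowledge of the drift. The main step is an approximation of the score of the unordered sample, obtained by permuting pieces of the trajectory.
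\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Stochastic differential equations are often fitted to data through the histogram of the observations, either because this is computationally convenient or because time labels are not available. It is then natural to ask how much of the dynamics a histogram retains. We study this question in the following setting. Let $W$ be a Brownian motion and let $X$ solve the scalar equation
\begin{equation}
\label{sde}
dX_t=\mu(X_t;\theta)\,dt+\sigma(X_t;\theta)\,dW_t,\qquad 0\le t\le1,
\end{equation}
where $\theta\in\Theta\subset\rr^d$ is unknown, with true value $\theta_0$. Put $Z_j=X_{j/n}$. The statistician sees only the order statistics of $Z_0,\dots,Z_n$, or equivalently their empirical distribution.

When the order is known, the squared increments give access to $\sigma$, and the model is locally asymptotically mixed normal with rate $\sqrt n$, see \cite{dohnal} and \cite{gobet}. When the order is lost there are no increments, and the likelihood is a sum over $(n+1)!$ possible trajectories.

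Estimators that ignore the order are nevertheless well established for ergodic diffusions, see \cite{hansen}, \cite{ait} and \cite{kessler}. The smooth and match estimator of \cite{gs} inserts a kernel density estimator and its derivative into the differential equation for the invariant density. Multivariate methods for steady-state data are studied in \cite{lorch} and \cite{schwank}. These approaches pass through the invariant density, which does not change when $(\mu,\sigma)$ is replaced by $(a^2\mu,a\sigma)$. They therefore cannot separate the drift from the dispersion coefficient, and \cite{gs} take $\sigma$ to be known for this reason.

We show that at high frequency the same two ingredients recover $\sigma$. The bandwidth has to be as small as a typical increment, and what is matched is the roughness of the density estimator. Define kernels $f$ and $K$ by
\[
f(x)=\frac{e^{-x^2}}{\sqrt\pi},\qquad \int_\rr e^{i\omega x}K(x)\,dx=\frac1{\cosh(\omega^2/4)},
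\]
and put $\psi=K'/2$. The smoothing step consists in computing
\[
V_n(x;\theta)=\sum_{j=0}^n f\Big(\sqrt n\int_x^{Z_j}\frac{dy}{\sigma(y;\theta)}\Big),\qquad
A_n(x;\theta)=\sum_{j=0}^n \psi\Big(\sqrt n\int_x^{Z_j}\frac{dy}{\sigma(y;\theta)}\Big).
\]
Up to normalisation, these are kernel estimators of a density and of its derivative with local bandwidth $\sigma(x;\theta)/\sqrt n$. For $s>0$ let
\begin{equation}
\label{cs}
c(s)=\frac1{2\pi}\int_\rr\frac{\omega^2}{4\cosh^2(\omega^2/4)}\coth\Big(\frac{\omega^2}{4s^2}\Big)d\omega .
\end{equation}
Fix a smooth $\chi:\rr\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. In the matching step we form
\begin{equation}
\label{psin}
\Psi_n(\theta)=\int_{\min_j Z_j}^{\max_j Z_j}\frac{\dot\sigma(x;\theta)}{\sigma^2(x;\theta)}\,\chi\Big(\frac{V_n(x;\theta)}{n^{1/8}}\Big)\Big(c(1)-\frac{A_n^2(x;\theta)}{V_n(x;\theta)}\Big)dx
\end{equation}
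and take for $\hat\theta_n$ a measurable minimiser of $|\Psi_n|$ over $\Theta$.

Our main result is that, under smoothness and nondegeneracy conditions, $\sqrt n\,\Psi_n$ acts as the score of the unordered sample. The model is locally asymptotically mixed normal with rate $n^{1/4}$, and under an identifiability condition $\hat\theta_n$ is efficient among all estimators that ignore the order. For example, if $\sigma(x;\theta)=\theta$, then $n^{1/4}(\hat\theta_n-\theta_0)$ is asymptotically mixed normal with the optimal conditional variance
\[
\frac{4\sqrt\pi}{3\zeta(3/2)}\cdot\frac{\theta_0^3}{\max_{t\le1}X_t-\min_{t\le 1}X_t},
\]
where $\zeta$ is the Riemann zeta function.

Several earlier results are related to ours. The occupation measure of a continuously observed path determines $\sigma$ on the range of the path, because local time has a nontrivial quadratic variation in the space variable, see \cite{bouleau} and \cite{perkins}. A central limit theorem for the $L^2$ modulus of continuity of Brownian local time is proved in \cite{chen}. Order statistics of random walks are studied in \cite{schehr} and \cite{pitman}. Likelihoods that are averages over permutations are analysed for independent observations or independent pairs in \cite{bai}, \cite{han} and \cite{jiao}. The rate $n^{1/4}$ also arises for ordered observations with additive noise, see \cite{gloter}. We are not aware of an earlier optimal rate or efficiency bound for the dispersion coefficient from an unordered sample. Our proof uses the splitting construction of \cite{nummelin} and the exchangeability of the pieces of a Markov chain between regenerations, an idea that appears in \cite{diaconis}.

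The assumptions are collected in Section \ref{assumptions} and discussed in Section \ref{remarks}. Section \ref{lamn} gives the likelihood expansion and the efficiency bound, and Section \ref{efficiency} treats the estimator $\hat\theta_n$. The theorems are proved in Section \ref{proofs} from two lemmas, which are established in Appendix \ref{appendix}.

A dot denotes differentiation in $\theta$, a prime differentiation in $x$, and $\|\cdot\|_r$ the norm in $L^r(\pp)$. We write $\min X$ and $\max X$ for the extremes of $X$ over $[0,1]$. The positive constants $C$ and $\kappa$ may change from line to line.

\section{Assumptions}
\label{assumptions}

The function $c$ in \eqref{cs} is smooth and strictly increasing. Expanding the integrands in powers of $e^{-\omega^2/2}$ gives
\begin{align*}
c(1)&=\frac1{2\pi}\int_\rr\frac{\omega^2\,d\omega}{2\sinh(\omega^2/2)}=\frac{(1-2^{-3/2})\zeta(3/2)}{\sqrt{2\pi}},\\
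\gamma:=c'(1)&=\frac1{2\pi}\int_\rr\frac{\omega^4\,d\omega}{2\sinh^2(\omega^2/2)}=\frac{3\zeta(3/2)}{4\sqrt\pi}\approx1.105 .
\end{align*}
Define the random quantities
\begin{align}
\label{gamma}
\Gamma&=\gamma\int_{\min X}^{\max X}\frac{\dot\sigma\dot\sigma^{T}}{\sigma^3}(x;\theta_0)\,dx,\\
\Psi(\theta,\vartheta)&=\int_{\min X}^{\max X}\frac{\dot\sigma(x;\theta)}{\sigma^2(x;\theta)}\Big(c(1)-c\Big(\frac{\sigma(x;\theta)}{\sigma(x;\vartheta)}\Big)\Big)dx .\notag
\end{align}

\begin{assump}
\label{a1}
The set $\Theta$ is a compact box in $\rr^d$, and $\theta_0$ lies in its interior.
\end{assump}

\begin{assump}
\label{a2}
The state space is an open interval $I$. The functions $\mu$ and $\sigma$ are infinitely differentiable on $I\times\Theta$, $\sigma$ is positive, and the solution of \eqref{sde} does not leave $I$ in finite time. The variable $X_0$ is independent of $W$, and its law is continuous in $\theta$ in total variation.
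\end{assump}

\begin{assump}
\label{a3}
Under $\theta_0$ the matrix $\Gamma$ is almost surely nonsingular.
\end{assump}

\begin{assump}
\label{a4}
Under $\theta_0$, almost surely, $\theta_0$ is the only zero of $\Psi(\cdot,\theta_0)$ in $\Theta$.
\end{assump}

\section{Remarks on assumptions}
\label{remarks}

\begin{rem}
Assumption \ref{a2} imposes neither ergodicity nor growth conditions. It covers the Ornstein--Uhlenbeck process, geometric Brownian motion, and the Cox--Ingersoll--Ross process with inaccessible origin. In particular it covers the stationary solution of $dX_t=-\frac12\theta^2X_t\,dt+\theta\,dW_t$, $\theta>0$, for which every $Z_j$ is standard normal whatever the value of $\theta$. \qed
\end{rem}

\begin{rem}
Assumption \ref{a3} holds if the components of $\dot\sigma(\cdot;\theta_0)$ are linearly independent on every interval. It excludes parameters that enter only the drift. These cannot be estimated consistently on a fixed time interval, even from the whole path. \qed
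\end{rem}

\begin{rem}
Assumption \ref{a4} is needed only for the consistency of $\hat\theta_n$. As $c$ is increasing, it holds if $d=1$ and $\dot\sigma>0$. It also follows from Assumption \ref{a3} if $\log\sigma$ is affine in $\theta$. Indeed, with $s=\sigma(x;\theta)/\sigma(x;\theta_0)$ we then have, for $\theta\ne\theta_0$,
\[
(\theta-\theta_0)^T\Psi(\theta,\theta_0)=-\int_{\min X}^{\max X}\frac{(c(s)-c(1))\log s}{\sigma(x;\theta)}\,dx<0 .
\]
\end{rem}

\section{Local asymptotic mixed normality}
\label{lamn}

Let $P_{n,\theta}$ be the law of the order statistics of $Z_0,\dots,Z_n$. Put $\theta_{n,u}=\theta_0+n^{-1/4}u$ and $\eta_n=n^{1/4}\Psi_n(\theta_0)$. Define $\Gamma_n$ by \eqref{gamma}, with the integral taken from $\min_jZ_j$ to $\max_jZ_j$. Let $\mathcal N$ be a standard normal vector in $\rr^d$ independent of $\Gamma$.

\begin{thm}
\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold. For every $u\in\rr^d$, under $\theta_0$,
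\[
\log\frac{dP_{n,\theta_{n,u}}}{dP_{n,\theta_0}}=u^T\eta_n-\frac12u^T\Gamma_nu+o_{\pp}(1),
\]
and $(\eta_n,\Gamma_n)$ converges in law to $(\Gamma^{1/2}\mathcal N,\Gamma)$.
\end{thm}

The local asymptotic minimax theorem for mixed normal experiments, see \cite{jeganathan} and \citet[Chapter 6]{lecam}, now gives the following bound. Let $\ell\ge0$ be bounded and continuous, with convex and symmetric sublevel sets. For any estimators $\tilde\theta_n$ that are symmetric functions of $Z_0,\dots,Z_n$,
\begin{equation}
\label{lam}
\sup_{\mathcal U}\liminf_{n\to\infty}\max_{u\in\mathcal U}\ee_{\theta_{n,u}}\ell\big(n^{1/4}(\tilde\theta_n-\theta_{n,u})\big)\ge\ee_{\theta_0}\ell(\Gamma^{-1/2}\mathcal N),
\end{equation}
where $\mathcal U$ runs over the finite subsets of $\rr^d$.

\begin{rem}
The information in the ordered sample is $2\int_0^1(\dot\sigma\dot\sigma^T/\sigma^2)(X_t;\theta_0)\,dt$, which weights each state by the time spent there. In \eqref{gamma} it matters only whether the state has been visited. \qed
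\end{rem}

\begin{rem}
The following heuristic, which is not used in the proofs, explains \eqref{gamma}. Measure distance in units of a typical increment, so that the range has length of order $\sqrt n$. Locally, the fluctuations of the point cloud resemble a stationary Gaussian field with spectral density proportional to $\coth(\omega^2/4)$. Such a field carries a fixed amount of information about its length scale per unit of length, whatever its amplitude. This amount is $\gamma$, and \eqref{psin} is the corresponding Whittle score. The content of Theorem \ref{thm1} is that no other feature of the point cloud adds information. \qed
\end{rem}

\section{Asymptotic efficiency}
\label{efficiency}

\begin{thm}
\label{thm2}
Let Assumptions \ref{a1}--\ref{a4} hold. Then under $\theta_0$
\[
n^{1/4}(\hat\theta_n-\theta_0)=\Gamma_n^{-1}\eta_n+o_\pp(1).
\]
For every $u\in\rr^d$, the law of $n^{1/4}(\hat\theta_n-\theta_{n,u})$ under $\theta_{n,u}$ converges to the law of $\Gamma^{-1/2}\mathcal N$ under $\theta_0$. In particular, $\hat\theta_n$ attains equality in \eqref{lam}.
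\end{thm}

\begin{rem}
The bound \eqref{lam} holds when the function $\mu$ is known, while $\hat\theta_n$ does not involve $\mu$. Hence ignorance of the drift causes no asymptotic loss. \qed
\end{rem}

\begin{rem}
Both theorems concern a fixed time interval and a vanishing sampling step. They make no claim about the regime of \cite{gs}, in which the step is fixed and the time interval grows. \qed
\end{rem}

\section{Proofs}
\label{proofs}

We first work in a \emph{reference model}. In it $I=\rr$, $\sigma(x;\theta)=1$ for $x$ outside a compact set, $X_0=x_0$ is fixed, and under $\theta$
\[
X=\Lambda_\theta^{-1}(B),\qquad \Lambda_\theta(x)=\int_{x_0}^x\frac{dy}{\sigma(y;\theta)},
\]
where $B$ is a standard Brownian motion. Let $\dot l_n(\theta)$ be the score of the ordered sample. Let $\G$ be the $\sigma$-field generated by the order statistics together with $Z_0$ and $Z_n$.

\begin{lemma}
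\label{score}
In the reference model,
\[
\sup_{\theta\in\Theta}\ee_\theta\big|\ee_\theta[\dot l_n(\theta)\mid\G]-\sqrt n\,\Psi_n(\theta)\big|=o(n^{1/4}).
\]
\end{lemma}

\begin{lemma}
\label{uniform}
In the reference model, $\sup_{\vartheta\in\Theta}\ee_\vartheta\|\Psi_n-\Psi(\cdot,\vartheta)\|_{C^1(\Theta)}\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $\pp_u$ and $\ee_u$ for probability and expectation under $\theta_{n,u}$, and put $q_u=\exp(u^T\eta_n-u^T\Gamma_nu/2)$. We establish three properties, for every $u$.
\begin{enumerate}
\item[(a)] The sequence $\eta_n$ is tight under $\pp_u$.
\item[(b)] For every $M$, $\ee_u\Phi-\ee_0[\Phi q_u]\to0$ uniformly over $\G$-measurable $\Phi$ with $|\Phi|\le1_{\{|\eta_n|\le M\}}$.
\item[(c)] The law of $\Gamma_n$ under $\pp_u$ converges to the law of $\Gamma$ under $\theta_0$.
\end{enumerate}

\emph{Step 1: the reference model.} Here $\Gamma_n$ is bounded, and (c) follows from $X=\Lambda_\theta^{-1}(B)$. We have $\Psi(\theta_0,\theta_0)=0$, and the derivative of $\Psi$ in its first argument at $(\theta_0,\theta_0)$ is $-\Gamma$. Lemmas \ref{score} and \ref{uniform} therefore give
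\[
n^{-1/4}\ee_u[\dot l_n(\theta_{n,u})\mid\G]=\eta_n-\Gamma_nu+r_{n,u},
\]
where $\ee_u|r_{n,u}|\to0$ uniformly for bounded $u$. The gradient of $\log q_u$ is $\eta_n-\Gamma_nu$, and $\eta_n$ is bounded for each fixed $n$. So for bounded $\G$-measurable $\Phi$ and $e\in\rr^d$,
\begin{equation}
\label{ode}
\frac{d}{dt}\ee_{u+te}\Big[\frac{\Phi}{q_{u+te}}\Big]=\ee_{u+te}\Big[\frac{\Phi}{q_{u+te}}\,e^Tr_{n,u+te}\Big].
\end{equation}
Take $\Phi=q_u1_{\{e^T\eta_n\ge M\}}$. Then $\Phi/q_{u+te}\le \exp(-t(M-C))$ for $0\le t\le1$. For $M\geq C$, integration of \eqref{ode} over $[0,1]$ yields $\pp_u(e^T\eta_n\ge M)\le \exp(C-M)+o(1)$, which proves (a). To obtain (b), integrate \eqref{ode} along the segment from $0$ to $u$, with $\Phi q_u$ in place of $\Phi$.

\emph{Step 2: the drift.} Keep $\sigma$ and $x_0$ as in the reference model, and let $X$ solve \eqref{sde} with $\mu$ vanishing outside a compact set. Then $\Lambda_\theta(X)$ has unit dispersion and a smooth, compactly supported drift. By Girsanov's theorem and It\^o's formula, the density of the law of $X$ relative to the reference model has the form
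\[
D_\theta=\exp\Big(b_1(X_1;\theta)-b_1(X_0;\theta)+\int_0^1b_2(X_t;\theta)\,dt\Big)
\]
with bounded, uniformly continuous $b_1,b_2$. Replace $\theta$ by $\theta_0$ and the integral by $n^{-1}\sum_{j}b_2(Z_j;\theta_0)$. This gives a uniformly bounded $\G$-measurable variable $D_n$, and $\ee_u|D_{\theta_{n,u}}-D_n|\to0$ in the reference model. Now (b) follows from Step 1 applied to $\Phi D_n$. Properties (a) and (c) persist because $D_\theta$ is bounded and is continuous in $\theta$ and in the path.

\emph{Step 3: the general case.} If $X_0$ is random, its law under $\theta_{n,u}$ can be replaced by its law under $\theta_0$ at a cost of $o(1)$ in total variation. We then condition on $X_0$ and use bounded convergence.

For general coefficients fix $\varepsilon>0$. Choose a compact interval $I_0\subset I$ such that under $\theta_0$ the path stays in the interior of $I_0$ with probability greater than $1-\varepsilon$. Modify $\mu$ and $\sigma$ outside $I_0$ so that Step 2 applies. The two models agree on paths that stay in the interior of $I_0$. This set of paths is open and the modified law is weakly continuous in $\theta$, so the set has probability greater than $1-\varepsilon$ for all $\theta$ near $\theta_0$. The statistics $\Psi_n$ and $\Gamma_n$ are the same in both models when all $Z_j$ lie in $I_0$. Letting $\varepsilon\to0$ gives (a)--(c) in general.

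\emph{Step 4: conclusion.} Apply (b) to functions of the order statistics. It shows that
\[
\ee_0\big[1_{\{|\eta_n|\le M\}}\,|dP_{n,\theta_{n,u}}/dP_{n,\theta_0}-q_u|\big]\to0,
\]
which together with (a) and (c) gives the expansion. To identify the limit we argue as in \citet[Chapter 6]{lecam}. Suppose that $(\eta_n,\Gamma_n)$ converges in law to $(\eta,\Gamma)$ under $\pp_0$ along a subsequence. By (a)--(c), for bounded continuous $h$,
\[
\ee\big[h(\Gamma)\exp(u^T\eta-u^T\Gamma u/2)\big]=\lim\ee_uh(\Gamma_n)=\ee h(\Gamma).
\]
Thus $\ee[\exp(u^T\eta)\mid\Gamma]=\exp(u^T\Gamma u/2)$ for all $u$, and $\eta$ is conditionally $N(0,\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{uniform} and the reductions in Steps 2 and 3, $\Psi_n\to\Psi(\cdot,\theta_0)$ in $C^1(\Theta)$, in probability under $\theta_0$. With Assumption \ref{a4} this gives consistency. The point $\theta_n^*=\theta_0+n^{-1/4}\Gamma_n^{-1}\eta_n$ lies in $\Theta$ with probability tending to one, and Taylor's formula gives $\Psi_n(\theta_n^*)=o_\pp(n^{-1/4})$. Hence
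\[
o_\pp(n^{-1/4})=\Psi_n(\hat\theta_n)=n^{-1/4}\eta_n-(\Gamma_n+o_\pp(1))(\hat\theta_n-\theta_0),
\]
which is the first assertion. The others follow from Theorem \ref{thm1} and Le Cam's third lemma.
\end{proof}

\appendix
\section{}
\label{appendix}

Here we prove Lemmas \ref{score} and \ref{uniform}. The central result is Lemma \ref{key}.

\subsection{Marks, cycles and fields}
Put $S_t=\sqrt nB_{t/n}$ for $t\ge0$ and $\xi_j=S_{j+1}-S_j$. Then $\G$ is generated by $S_0$, $S_n$ and the set $\{S_0,\dots,S_n\}$. Write
\[
V(z)=\sum_{j=0}^nf(S_j-z),\qquad A(z)=\sum_{j=0}^n\psi(S_j-z),\qquad\chi_z=\chi(V(z)/n^{1/8}).
\]
We often omit the argument $z$, and we always take $n$ large. Note that $V(z)\ge1$ forces $z$ to be within $\log n$ of one of $S_0,\dots,S_n$.

Let $\varphi$ be the standard normal density and $P$ the operator of convolution with $\varphi$. Let $F''$ have Fourier transform $\omega^2/(2\sinh(\omega^2/4))$, and put $F=\frac12|\cdot|*F''$. The transforms of $\psi$ and $F''$ are analytic, with Gaussian decay, in a strip around the real axis. So these two functions and all their derivatives decay exponentially. Comparing transforms, we find
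\begin{equation}
\label{poisson}
\psi+P\psi=f',\qquad PF-F=f,\qquad \sup_x\big|F(x)-|x|\big|<\infty,\qquad\sup_x|F'(x)|<\infty .
\end{equation}
Define
\[
\rho(x,y)=\frac{f(x)f(y)}{\varphi(y-x)}=\sqrt{2/\pi}\,e^{-(x+y)^2/2}<1 .
\]
As a function of $z$, $\rho(x-z,y-z)$ is the density of $N((x+y)/2,1/4)$.

Let $U_j$ be a uniform variable on $[0,1]$ obtained as a fixed function of the bridge $(S_{j+t}-S_j-t\xi_j)_{t\le1}$. The $U_j$ are independent of each other and of the walk $(S_j)_{j\in\mathbb N}$. Call the step from $j$ to $j+1$ \emph{marked at $z$} if $U_j\le\rho(S_j-z,S_{j+1}-z)$. Given the path up to time $j$, this has probability $f(S_j-z)$. Given in addition that the step is marked, $S_{j+1}-z$ has density $f$.

Let $T_1<T_2<\cdots$ be the times at which marked steps end, and put $T_0=0$. Set
\[
N=\#\{b\ge1:T_b\le n\},\qquad x_b=S_{T_b-1}-z,\qquad y_b=S_{T_b}-z .
\]
\emph{Cycle} $b$ is the path of $S-z$ on $[T_b,T_{b+1}]$, and \emph{piece} $b$ is $(S_j-z)_{T_b\le j<T_{b+1}}$. For $b\ge1$ the pieces are independent and identically distributed, and the cycles are stationary and $1$-dependent. Their laws do not depend on $z$ or $n$. Put $x'_b=x_{b+1}$ for $b<N$ and $x_N'=x_1$.

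A \emph{step sum} is a sum $\sum_ju(S_j-z,S_{j+1}-z,U_j)$ over $j<n$ or over $j\le n$, where
\[
\ee|u(x,x+\xi_0,U_0)|^k\le C_ke^{-\kappa|x|}\qquad\text{for all }k\ge1 .
\]
Examples are $V$, $A$ and $N$. A \emph{piece sum} is $\sum_{b=1}^Nq(x_b',y_b)$ with $|q(x,y)|\le Ce^{C|x|+C|y|}$. A \emph{field} $Y=Y(z)$ is a linear combination of sums of these two kinds. Let $\beta_b$ be the contribution of a complete cycle $b\geq1$ to $Y$, and put $m(Y)=\ee\beta_1$. We call $Y$ \emph{centred} if $m(Y)=0$. The expected occupation measure of a piece is invariant for the walk \citep[Chapter 5]{nummelin} and gives $f$ the integral one, so it is Lebesgue measure. For a step sum, therefore,
\[
m(Y)=\int_\rr\ee\, u(x,x+\xi_0,U_0)\,dx .
\]
In particular $m(V)=m(N)=1$ and $m(A)=0$. The constants below depend on a field only through the bounds in its definition.

\begin{lemma}
\label{moments}
For a field $Y$ and all $r\ge2$, $v\ge1$ and $z,a\in\rr$,
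\[
\big\|\big(Y(z+a)-m(Y)V(z)\big)1_{\{V(z)\le v\}}\big\|_r\le C_r(1+|a|)^2\sqrt v .
\]
\end{lemma}

\begin{proof}
Start the walk anywhere, and let the first step marked at $0$ begin at time $\tau$. Then $\ee\sum_{j\le\tau}f(S_j)=1$. The function $F(\cdot-a)-F$ is bounded by $C(1+|a|)$, so \eqref{poisson} and optional stopping give $\ee\sum_{j\le\tau}f(S_j-a)\le C(1+|a|)$. Since $e^{-\kappa|\cdot|}\le Ce^{-\kappa|\cdot|}*f$, the summands $u_j$ of a step sum at $a$ satisfy $\ee\sum_{j\le\tau}|u_j|^k\le C_k(1+|a|)$, uniformly in the starting point. Expanding integer powers and using the Markov property, we get
\begin{equation}
\label{cyclebound}
\Big\|\sum_{j\le\tau}|u_j|\Big\|_r\le C_r(1+|a|).
\end{equation}

Now use the cycles at $z+a$, and let $\beta_b$ be the contributions to $Y^0=Y(z+a)-m(Y)V(z)$. They have mean zero. With $h(y)=\ee[\beta_1\mid y_1=y]$, the variables $\tilde\beta_b=\beta_b-h(y_b)+h(y_{b+1})$ are stationary martingale differences. We have
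\begin{equation}
\label{mart}
\Big|Y^0-\sum_{b=1}^{N-1}\tilde\beta_b\Big|\le\max_{0\le b\le N}\beta_b^*
\end{equation}
for variables $\beta_b^*$ that account for the two ends. By \eqref{cyclebound}, the $L^r$ norms of $\tilde\beta_b$ and $\beta_b^*$ are at most $C_r(1+|a|)$. Burkholder's inequality gives
\[
\|Y^01_{\{N\le k\}}\|_r\le C_r(1+|a|)\sqrt k .
\]
The sums of $f(S_j-z)$ over the pieces are independent and nonnegative, with mean one and second moment at most $C(1+|a|)^2$. The lower tail bound for such sums yields
\[
\pp(N>k,\ V(z)\le v)\le\exp\big(-\kappa k/(1+|a|)^2\big),\qquad k\ge2v .
\]
Split according to the dyadic size of $N/(v+(1+|a|)^2)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

We write $R=\OO(V^\alpha)$ if, for every $r$,
\[
\|R(z)1_{\{v\le V(z)\le2v\}}\|_r\le C_rv^\alpha\qquad\text{uniformly in $n$, $z$ and $v\ge n^{1/10}$}.
\]
These symbols multiply in the obvious way. By Lemma \ref{moments} every field equals $m(Y)V+\OO(V^{1/2})$. By Markov's inequality, the indicator of $\{N<V/2\}$ is $\OO(V^{-k})$ for every $k$. Hence
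\begin{equation}
\label{inverse}
\frac{1_{\{N\ge3\}}}{N-1}=\frac1V-\frac{N-V}{V^2}+\OO(V^{-2}).
\end{equation}
If $Y$ and $N$ are evaluated at $z+a$ and $V$ at $z$, the same statements hold with each $C_r$ growing at most polynomially in $|a|$.

\subsection{Integration over the range}
Let $\delta(z)$ be the distance from $z$ to $\{S_t:t\le n\}$. Put $E_v(z)=\{V(z)\le2v,\ \delta(z)\le v\}$ if $n^{1/10}\le v\le\sqrt n$, and $E_v(z)=\{V(z)\ge v\}$ if $v>\sqrt n$. In both cases $E_v(z)$ contains $\{v\le V(z)\le2v\}$.

\begin{lemma}
\label{range}
For $v\ge n^{1/10}$,
\[
\int_\rr\pp(E_v(z))^{19/20}dz\le C\sqrt n\,\min\big\{(v/\sqrt n)^{9/10},\ n/v^2\big\}.
\]
\end{lemma}

\begin{proof}
In all cases $\pp(E_v(z))\le Ce^{-\kappa z^2/n}$. It suffices to combine this with the bounds $C_r(\sqrt n/v)^r$ for $v>\sqrt n$ and $Cv/\sqrt n$ for $v\le\sqrt n$. The first holds because $\ee V\le C\sqrt n$ for every starting point, so that $\|V\|_r\le C_r\sqrt n$ as in \eqref{cyclebound}.

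For the second, note that $\pp(0<\delta(z)\le v)\le Cv/\sqrt n$. Otherwise $S$ first hits $z$ at a time $t_0\le n$, and we condition on the path up to $t_0$. Let $\tau$ be the first integer $k\ge t_0$ with $\sum_{t_0\le j<k}f(S_j-z)>2v$, or $n$ if that is smaller. By \eqref{poisson} and optional stopping, $\ee|S_\tau-z|\le Cv$. Put $l=\sqrt{n-t_0}$, and let $\tau'$ be the minimum of $\tau$ and the first time after $t_0$ at which $|S-z|=l$. Then
\[
\pp(\tau=n)\le\frac{\ee|S_{\tau'}-z|}{l}+\frac{\ee(S_{\tau'}-z)^2}{l^2}\le\frac{2\ee|S_\tau-z|}{l}\le\frac{Cv}{\sqrt{n-t_0}} .
\]
The event $V\le2v$ implies $\tau=n$, and $t_0$ has density at most $C/n$ on $[n/2,n]$. Integration over $t_0$ completes the proof.
\end{proof}

H\"older's inequality and summation over dyadic $v$ show that, for $R=\OO(V^{-\alpha})$,
\begin{equation}
\label{crude}
\ee\int|R|\,1_{\{V\ge n^{1/10}\}}dz\le
\begin{cases}Cn^{(1-\alpha)/2},&|\alpha|\le1/2,\\ Cn^{1/20},&\alpha=1 .\end{cases}
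\end{equation}
For $|\alpha|\le1/2$, the set where $V/\sqrt n\notin[\varepsilon,1/\varepsilon]$ contributes at most $C\varepsilon^{2/5}n^{(1-\alpha)/2}$. Lemma \ref{range} also gives
\begin{equation}
\label{chirange}
\ee\int|\chi_z-1_{\{\delta(z)=0\}}|\,dz=o(\sqrt n).
\end{equation}
Let $H=[\min_{j\le n}S_j,\max_{j\le n}S_j]$. The set of $z\notin H$ with $\chi_z>0$ has length at most $2\log n$. H\"older's inequality and \eqref{crude} for $R^4$ therefore give
\begin{equation}
\label{hull}
\ee\int_{\rr\setminus H}\chi_z|R|\,dz=o(n^{1/4})\qquad\text{if }R=\OO(1).
\end{equation}

For a vector $Y$ of centred fields put $\Sigma(Y)=\ee\tilde\beta_1\tilde\beta_1^T$, with $\tilde\beta_b$ as in \eqref{mart}.

\begin{lemma}
\label{average}
Let $Y$ be a vector of centred fields, $Q$ a polynomial, and $\bar Q$ the mean of $Q$ under $N(0,\Sigma(Y))$. For $\alpha\in\{0,1/2\}$,
\[
\sup_{|g|\le1}\ee\Big|\int g(z)\chi_zV^{-\alpha}\big(Q(Y/\sqrt V)-\bar Q\big)dz\Big|=o(n^{(1-\alpha)/2}),
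\]
the supremum being over nonrandom measurable $g$. The functions defining $Y$, and with them $\bar Q$, may depend measurably on $z/\sqrt n$, provided that their bounds are uniform.
\end{lemma}

\begin{proof}
Take $h$ continuous with compact support in $(0,\infty)$. Let $R_n(x)$ be the value of $h(V/\sqrt n)(Q(Y/\sqrt V)-\bar Q)$ at $z=x\sqrt n$. By the observation after \eqref{crude} and the Cauchy--Schwarz inequality, it suffices to show that
\[
\iint|\ee R_n(x)R_n(x')|\,dx\,dx'\to0 .
\]
We have $\|R_n(x)\|_4\le Ce^{-\kappa x^2}$. So it is enough to prove, for $x\ne x'$, that $(R_n(x),R_n(x'))$ converges in law to a pair that is independent and centred given $B$.

Let $L$ be the local time of $B$. By \citet[Theorem 1.1]{jacod98},
\[
n^{-1/2}\sum_{j\le nt}f(S_j-x\sqrt n)\to L_t^x\qquad\text{in probability}.
\]
By Lemma \ref{moments}, the number of marks at $z=x\sqrt n$ up to time $nt$, divided by $\sqrt n$, has the same limit. In the filtration $(\mathcal F_t)$ of $S$ consider the continuous local martingale
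\[
M_t=\sum_{b\ge1:\,T_b\le t}\ee[\tilde\beta_b\mid\mathcal F_{t\wedge T_{b+1}}].
\]
By \eqref{mart}, $Y(z)-M_n$ is bounded by a maximum of $O_\pp(\sqrt n)$ variables with bounded moments of all orders. So it is $o_\pp(n^{1/4})$.

The increments of $\langle M\rangle$ over the cycles are stationary and $1$-dependent, with mean $\Sigma=\Sigma(Y)$. Thus $\langle M\rangle_{nt}/\sqrt n\to\Sigma L^x_t$. By the same law of large numbers, the part of $\operatorname{tr}\langle M\rangle_n/\sqrt n$ accumulated while $|S-z|>l$ converges to $\varepsilon(l)L_1^x$. Here $\varepsilon(l)\to0$ as $l\to\infty$, by dominated convergence.

Let $M'$ be the martingale belonging to $x'$. For fixed $l$ the $l$-neighbourhoods of $x\sqrt n$ and $x'\sqrt n$ are eventually disjoint, and up to time $n$ the process $S$ spends time $O_\pp(\sqrt n)$ in them. The Kunita--Watanabe inequality now gives $\langle M,M'\rangle_{nt}=o_\pp(\sqrt n)$ and $\langle M,S\rangle_{nt}=o_\pp(n^{3/4})$, and likewise for $M'$.

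We use the following theorem of \cite{jacod97}. If continuous local martingales in the filtration of $B$ have brackets that converge in probability to a continuous process, and their brackets with $B$ tend to zero, then they converge stably to a conditionally centred Gaussian martingale with the limiting bracket. Consequently $n^{-1/4}Y(x\sqrt n)$ and $n^{-1/4}Y(x'\sqrt n)$ converge stably to conditionally independent centred normal vectors, the first with covariance $\Sigma L_1^x$ and the second analogously. Since $V(x\sqrt n)/\sqrt n\to L_1^x$, the claim follows.
\end{proof}

\begin{lemma}
\label{variance}
For $s>0$ the field $A_s=\sum_{j\le n}\psi((S_j-z)/s)$ has $\Sigma(A_s)=s\,c(s)$.
\end{lemma}

\begin{proof}
Put $\psi_s=\psi(\cdot/s)$. Its transform $\hat\psi_s$ vanishes at zero. As in \eqref{poisson}, there is a bounded $h$ with exponentially decaying derivative such that $h-Ph=\psi_s$. Partial sums of $\psi_s(S_j-z)$ differ by a bounded amount from those of the martingale differences $h(S_{j+1}-z)-Ph(S_j-z)$. The asymptotic variance per cycle is therefore
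\[
\int\operatorname{Var}h(x+\xi_0)\,dx=\frac12\,\ee\int\big(h(x+\xi_0)-h(x+\xi_1)\big)^2dx
=\frac1{2\pi}\int|\hat\psi_s(\omega)|^2\frac{1-e^{-\omega^2}}{(1-e^{-\omega^2/2})^2}\,d\omega .
\]
The last fraction equals $\coth(\omega^2/4)$, and a change of variable gives $s\,c(s)$.
\end{proof}

\subsection{The conditional score}
The marked steps cut $S_0,\dots,S_n$ into an initial stretch, the pieces $1,\dots,N-1$, and a final stretch. In the joint density of the walk and the marks, a marked step contributes the product $f(S_j-z)f(S_{j+1}-z)$. Permuting the pieces $1,\dots,N-1$ therefore preserves this density, as well as every $\G$-measurable variable. Let a bar denote the average over these permutations. Then $\ee[R\mid\G]=\ee[\overline R\mid\G]$ for every integrable function $R$ of the walk and the marks.

For functions $p_1,p_2$ of at most exponential growth put
\begin{gather*}
\sL(p_1)=\sum_{b=1}^Np_1(x_b),\qquad \sR(p_2)=\sum_{b=1}^Np_2(y_b),\\
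\sT(p_1,p_2)=\sum_{b=1}^Np_1(x_b)p_2(y_b),\qquad \sD(p_1,p_2)=\sum_{b=1}^Np_1(x_b')p_2(y_b).
\end{gather*}
The first three are step sums, and $\sD$ is a piece sum.

\begin{lemma}
\label{permute}
Let $p_1,\dots,p_4$ grow at most exponentially and satisfy $\int p_if=0$. Write $\sL=\sL(p_1)$, $\sR=\sR(p_2)$ and $\sD=\sD(p_1,p_2)$. Then
\begin{align}
\label{first}
\overline{\sT(p_1,p_2)}&=\frac{\sL\sR}V-m(\sD)-\frac{\sL\sR(N-V)}{V^2}-\frac{\sD-m(\sD)N}V+\OO(V^{-1}),\\
\label{second}
\frac{\overline{\sT(p_1,p_2)\sT(p_3,p_4)}}V&=\int p_1p_3f\int p_2p_4f+\frac YV+\OO(V^{-1}),
\end{align}
where $Y$ is a centred step sum. The same holds with the marks at $z+a$ and $V=V(z)$, with constants that are polynomial in $|a|$.
\end{lemma}

\begin{proof}
The event $N\le2$ is absorbed in the error terms. Regard the final and initial stretches together as piece $N$, so that piece $b$ runs from $y_b$ to $x_b'$ for $b=1,\dots,N$. We are averaging over all cyclic orders of $N$ pieces. If piece $b'$ follows piece $b$, the marked step between them is $(x'_b,y_{b'})$.

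For $b\ne b'$ this succession has probability $1/(N-1)$. Hence
\[
\overline{\sT(p_1,p_2)}=\frac{\sL\sR-\sD}{N-1}.
\]
As $\sL$ and $\sR$ are centred, \eqref{first} follows from \eqref{inverse}.

Two distinct successions that can occur together have joint probability $1/((N-1)(N-2))$. So the numerator on the left of \eqref{second} equals
\begin{equation}
\label{twoterms}
\frac{\sL(p_1p_3)\sR(p_2p_4)-\sD(p_1p_3,p_2p_4)}{N-1}+\frac{\sum^*p_1(x'_{b_1})p_2(y_{b_2})p_3(x'_{b_3})p_4(y_{b_4})}{(N-1)(N-2)} .
\end{equation}
Whether a quadruple occurs in $\sum^*$ depends only on which of its indices coincide. By inclusion and exclusion, $\sum^*$ is a fixed linear combination, over partitions of $\{1,2,3,4\}$, of products with one piece sum for each cell of the partition. A singleton gives a centred field, which is $\OO(V^{1/2})$. A larger cell gives $\OO(V)$. So the second term in \eqref{twoterms} is $\OO(1)$.

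In the first term write $\sL(p_1p_3)=m_1N+Y_1$ and $\sR(p_2p_4)=m_2N+Y_2$ with centred $Y_i$. The term becomes $m_1m_2N+m_1Y_2+m_2Y_1+\OO(1)$, which proves \eqref{second}.
\end{proof}

Put $p(x)=f'(x)/f(x)=-2x$ and define the centred step sum
\[
\Xi(z)=\sum_{j<n}\rho(S_j-z,S_{j+1}-z)\,p(S_j-z)\,p(S_{j+1}-z).
\]
Its $j$th term has integral $1-\xi_j^2$ over $z$. Thus $-\Xi$ spreads the score for the scale of the walk over space.

\begin{lemma}
\label{key}
Uniformly over nonrandom measurable $g$ with $|g|\le1$,
\[
\ee\Big|\ee\Big[\int g\,\Xi\,dz\Bigm|\G\Big]-\int g\chi_z\Big(\frac{A^2}V-c(1)\Big)dz\Big|=o(n^{1/4}).
\]
\end{lemma}

\begin{proof}
We first discard $(1-\chi_z)\Xi$. Where $\delta(z)>n^{1/8}$, its expected absolute integral tends to zero because of the Gaussian factor $\rho$. The rest is supported on $E_v(z)$ with $v=n^{1/8}$. By Lemmas \ref{moments} and \ref{range} it contributes at most $C\sqrt v\sqrt n(v/\sqrt n)^{9/10}=Cn^{9/40}$.

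Write $R\simeq R'$ if
\[
\sup_{|g|\le1}\ee\Big|\ee\Big[\int g\chi_z(R-R')\,dz\Bigm|\G\Big]\Big|=o(n^{1/4}).
\]
This holds if $R(z)$ and $R'(z)$ have the same conditional expectation given $\G$ for each $z$. By \eqref{crude} and Lemma \ref{average} with $\alpha=1/2$, we also have, for centred fields $Y_i$,
\begin{equation}
\label{negligible}
\OO(V^{-1})\simeq0,\qquad Y_1/V\simeq0,\qquad Y_1Y_2Y_3/V^2\simeq0 .
\end{equation}
We must prove that $\Xi\simeq A^2/V-c(1)$. Below, `const' stands for a number independent of $n$ and $z$.

\emph{Step 1: a first permutation.} Given the walk, $\sT(p,p)$ has mean $\Xi$. By \eqref{first} and \eqref{negligible}, $\Xi\simeq\sL(p)\sR(p)/V+\mathrm{const}$. Let $J_1$ and $J_2$ be the centred step sums, over $j<n$, of $\rho(x,y)p(x)$ and $\rho(x,y)p(y)$. Given the walk the marks are independent, so the conditional mean of $\sL(p)\sR(p)$ is $J_1J_2$ plus the step sum of $(\rho-\rho^2)(x,y)p(x)p(y)$. The latter is a multiple of $V$ plus a centred field. Hence
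\begin{equation}
\label{step1}
\Xi\simeq J_1J_2/V+\mathrm{const}.
\end{equation}

\emph{Step 2: the observable part of $J_i$.} Call a smooth function of $(x,y)$ \emph{regular} if it and each of its derivatives satisfy a bound $Ce^{-\kappa|x|+C|y-x|}$. Define the regular functions
\[
h_1(x,y)=\rho(x,y)p(x)-\frac{\psi(x)+\psi(y)}2+\frac{F'(x)-F'(y)}2,\qquad h_2(x,y)=h_1(y,x).
\]
By \eqref{poisson}, both satisfy
\begin{equation}
\label{marginals}
\int h(x,y)\varphi(y-x)\,dy=0,\qquad\int h(x,y)\varphi(y-x)\,dx=0 .
\end{equation}
Let $J_i^0$ be the step sum of $h_i$ over $j<n$. The terms with $F'$ telescope. So $J_i-J_i^0=A+e_i$, where the $e_i$ are bounded and $e_1+e_2=-\psi(S_0-z)-\psi(S_n-z)$. We have $e_1e_2/V=\OO(V^{-1})$ and
\[
|A(e_1+e_2)|/V\le A^2/V^2+(e_1+e_2)^2 .
\]
On the right, the first term is $\OO(V^{-1})$ and the second has a bounded integral. Therefore
\begin{equation}
\label{step2}
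\frac{J_1J_2}V\simeq\frac{A^2}V+\frac{J_1^0J_2}V+\frac{J_2^0(J_1-J_1^0)}V .
\end{equation}
Steps 3 and 4 prove that
\begin{equation}
\label{claim}
J^0G/V\simeq\mathrm{const}
\end{equation}
whenever $J^0$ is the step sum of a regular $h$ satisfying \eqref{marginals} and $G$ is a centred step sum of a regular function, both over $j<n$. This covers the last two terms of \eqref{step2}.

\emph{Step 3: representation of $J^0$ by marks.} Define $\tilde h$ by
\[
\varphi(y-x)\tilde h(x,y)=\int_{-\infty}^x\int_{-\infty}^yh(x',y')\varphi(y'-x')\,dy'\,dx' .
\]
By \eqref{marginals},
\[
\tilde h(x,y)=-\int_0^\infty\!\!\int_0^\infty h(x-s,y+t)\,e^{-(y-x)(s+t)-(s+t)^2/2}\,ds\,dt .
\]
The same formula holds with $h(x+s,y-t)$ and with $x-y$ in place of $y-x$. Using the first version for $y\ge x$ and the second for $y\le x$, we see that $\tilde h$ is regular. Put
\[
u_a(x,y)=\frac{\partial_x\partial_y\big[f(x)f(y)\tilde h(x+a,y+a)\big]}{f(x)f(y)} .
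\]
Since $\int f(x-a)f(y-a)\,da=\varphi(y-x)$,
\begin{equation}
\label{repr}
h(x,y)=\int\rho(x-a,y-a)\,u_a(x-a,y-a)\,da .
\end{equation}
The function $u_a$ has mean zero under $f$ in each variable. Its derivatives of order at most four are bounded by $Ce^{-\kappa|a|}e^{C_0|x|+C_0|y|}$ for some $C_0$.

Let $w(x)=\cosh((C_0+1)x)$. The Fourier transform of $u_a(x,y)/(w(x)w(y))$ then has $L^1$ norm at most $Ce^{-\kappa|a|}$. Apply Fourier inversion, subtract from each factor $w(x)e^{isx}$ its mean under $f$, and take real parts. Subtracting the means does not change $u_a$. This exhibits $u_a$ as a signed mixture, of total mass at most $Ce^{-\kappa|a|}$, of products $p_1(x)p_2(y)$ with $|p_i|\le Cw$ and $\int p_if=0$.

By \eqref{repr}, $J^0(z)$ is the corresponding mixture, over $a,p_1,p_2$, of the conditional means given the walk of $\sT(p_1,p_2)$ with marks at $z+a$.

\emph{Step 4: a second permutation.} Fix $a,p_1,p_2$, use the marks at $z+a$, and write $\sT=\sT(p_1,p_2)$. Decompose the contribution of a marked step $(x_b,y_b)$ to $G(z)$ as $k_1(x_b)+k_2(y_b)+k(x_b,y_b)$, where $k$ has mean zero under $f$ in each variable. As in Step 3, $k$ is a mixture of centred products $p_3(x)p_4(y)$, with total mass bounded in $a$.

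The difference $G_0=G-\sum_{b\le N}k(x_b,y_b)$ is a centred step sum. It is invariant under permutations of the pieces, because the unmarked steps and the sets $\{x_b\}$ and $\{y_b\}$ are. Hence $\overline{\sT G}$ equals $G_0\overline\sT$ plus a mixture of terms $\overline{\sT\,\sT(p_3,p_4)}$. By \eqref{first},
\[
\frac{G_0\overline\sT}V=\frac{G_0\sL\sR}{V^2}-m(\sD)\frac{G_0}V+\OO(V^{-1}).
\]
For fixed $a$, a step sum at $z+a$ is also a step sum at $z$. So \eqref{negligible} applies to this expression and to \eqref{second}, and gives $\sT G/V\simeq\mathrm{const}$, with a constant that is bounded in $a,p_1,p_2$.

By Lemma \ref{moments} and \eqref{crude}, the $L^1$ error in this relation is at most $C(1+|a|)^Cn^{1/4}$, uniformly in the $p_i$. The mixing measure of Step 3 decays exponentially in $a$, so dominated convergence yields \eqref{claim}.

\emph{Step 5: the constant.} By \eqref{step1}, \eqref{step2} and \eqref{claim}, $\Xi\simeq A^2/V-c_0$ for some number $c_0$. Take $g=1$. Since $\ee\int\Xi\,dz=0$, we get $\ee\int\chi_z(A^2/V-c_0)\,dz=o(n^{1/4})$. By Lemma \ref{average} with $\alpha=0$, Lemma \ref{variance} and \eqref{chirange}, the left-hand side is
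\[
\sqrt n\,(c(1)-c_0)\,\ee\big[\max_{t\le1}B_t-\min_{t\le1}B_t\big]+o(\sqrt n).
\]
Hence $c_0=c(1)$.
\end{proof}

\subsection{Return to the reference model}

\begin{proof}[Proof of Lemma \ref{score}]
Let $g(z)$ be the value of $\dot\sigma(x;\theta)/\sigma(x;\theta)$ at $x=\Lambda_\theta^{-1}(z/\sqrt n)$. It is bounded and has Lipschitz constant at most $C/\sqrt n$, uniformly in $\theta$. Up to an additive constant, the logarithm of the transition density is
\[
-\frac n2\big(\Lambda_\theta(Z_{j+1})-\Lambda_\theta(Z_j)\big)^2-\log\sigma(Z_{j+1};\theta).
\]
Hence
\[
\dot l_n(\theta)=\sum_{j<n}\Big(\xi_j\int_{S_j}^{S_{j+1}}g(z)\,dz-g(S_{j+1})\Big).
\]
The $j$th term of this sum and the $j$th term of $-\int g\,\Xi\,dz$ both have conditional mean zero given the past. Both differ from $g(S_j)(\xi_j^2-1)$ by at most $Cn^{-1/2}(1+|\xi_j|^3)$. Thus $\dot l_n(\theta)+\int g\,\Xi\,dz$ is bounded in $L^2$. A change of variable in \eqref{psin} gives
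\[
\sqrt n\,\Psi_n(\theta)=\int_Hg\chi_z\big(c(1)-A^2/V\big)dz .
\]
The assertion follows from Lemma \ref{key} and \eqref{hull}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{uniform}]
Realise all the laws on one space by putting $Z_j=\Lambda_\vartheta^{-1}(S_j/\sqrt n)$. Let $s(y)$ and $g(y)$ be the values of $\sigma(x;\theta)/\sigma(x;\vartheta)$ and $\dot\sigma(x;\theta)/\sigma(x;\theta)$ at $x=\Lambda_\vartheta^{-1}(y)$. The functions $s$, $1/s$ and $g$ have bounded derivatives of all orders in $(y,\theta,\vartheta)$. With $s$ and $g$ evaluated at $z/\sqrt n$,
\[
\Psi_n(\theta)=\frac1{\sqrt n}\int_HR_*\,dz,\qquad R_*=\frac gs\,\chi\Big(\frac{V_*}{n^{1/8}}\Big)\Big(c(1)-\frac{A_*^2}{V_*}\Big).
\]
Here $V_*$ and $A_*$ are the sums of $f$ and $\psi$ at the points $\int_z^{S_j}dt/s(t/\sqrt n)$.

Replace these points by $(S_j-z)/s(z/\sqrt n)$. This changes each summand, and each of its derivatives $\partial^k$ in $(\theta,\vartheta)$, by at most $C_kn^{-1/2}e^{-\kappa|S_j-z|}$. The derivatives of $\psi(\cdot/s)$ in $s$ are odd, so they define centred fields. Since $V\le n+1$, Lemma \ref{moments} gives
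\begin{gather*}
A_*=A_s+n^{-1/2}\OO(V),\qquad V_*=sV+\OO(V^{1/2}),\\
\partial^kA_*=\OO(V^{1/2}),\qquad\partial^kV_*=\OO(V).
\end{gather*}
As in \eqref{inverse}, $1_{\{V_*\ge1\}}/V_*=1/(sV)+\OO(V^{-3/2})$. The derivatives of $\chi$ vanish unless $n^{1/8}\le V_*\le2n^{1/8}$. It follows that $\partial^kR_*=\OO(1)$ for every $k$.

The set $\{V<n^{1/10}\}$ can be ignored. Indeed, by Lemma \ref{moments} the event $\{V<n^{1/10},\ V_*\ge n^{1/8}\}$ has probability $O(n^{-r})$ for every $r$, while $\partial^kR_*$ is bounded by a power of $n$ and $\pp(z\in H)\le Ce^{-\kappa z^2/n}$. So by \eqref{crude} the difference $e_n(\theta,\vartheta)=\Psi_n(\theta)-\Psi(\theta,\vartheta)$ satisfies $\ee|\partial^ke_n|\le C_k$, uniformly in $n,\theta,\vartheta$.

Next, $R_*$ differs from $(g/s)\chi_z(c(1)-A_s^2/(sV))$ by $\OO(1)$ where $V\le n^{1/6}$, and by $\OO(V^{-1/2})+n^{-1/2}\OO(V^{1/2})$ elsewhere. By \eqref{crude} and the observation after it, the integral of this difference is $o(\sqrt n)$ in $L^1$. Now \eqref{hull}, Lemmas \ref{average} and \ref{variance}, and \eqref{chirange} show that, in $L^1$,
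\[
\Psi_n(\theta)\to\int_{\min B}^{\max B}\frac{g(y)}{s(y)}\big(c(1)-c(s(y))\big)dy=\Psi(\theta,\vartheta).
\]
By dominated convergence, $\ee\|e_n\|_{L^1(\Theta^2)}\to0$. The embedding of the Sobolev space $W^{2d+2,1}(\Theta^2)$ in $C^1(\Theta^2)$ is compact, so for every $\varepsilon>0$
\[
\|e_n\|_{C^1}\le\varepsilon\|e_n\|_{W^{2d+2,1}}+C_\varepsilon\|e_n\|_{L^1}.
\]
Taking expectations gives $\ee\|e_n\|_{C^1(\Theta^2)}\to0$, which implies the lemma.
\end{proof}

\end{document}
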